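\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\oh}{\overline{H}}
\newcommand{\lh}{\underline{H}}
\newcommand{\n}{\mathbb{N}}
\newcommand{\h}{\mathbb{H}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\proj}[1]{\vert#1\rangle\langle#1\vert}
\newcommand{\mean}[2]{\langle#1\vert#2\vert#1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{G\'acs complexity without a universal semi-density matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
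G\'acs complexity has been extended to the infinite dimensional Hilbert space of a quantum spin chain through a semi-density matrix that is universal among the limits of computable quasi-increasing sequences. We prove that no such matrix exists, and that the complexity $\oh(\rho)=-\Tr(\rho\log\mu)$ is nevertheless canonical. Namely, the matrix $\mu$ which is universal for \emph{increasing} sequences satisfies $T^\alpha\leq C\mu^\alpha$ for every $0<\alpha<1$ and every semi-density matrix $T$ with lower semi-computable mean values, $C$ depending on $T$ and $\alpha$. For the second G\'acs complexity, $-\log\Tr(\rho\mu)$, we determine how much universality is lost: a computable non-decreasing overhead $g(n)$ at complexity $n$ suffices if and only if $\sum_n n2^{-g(n)}<\infty$. The main tool is a quantum Kraft-Chaitin theorem. It also identifies $\oh$, on finite rational density matrices and up to an additive constant, as the least upper semi-computable convex function above the von Neumann entropy.
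\end{abstract}

\section{Introduction}

Algorithmic complexity can be compared with entropy, as in Brudno's theorem~\cite{Brudno}, because it is an absolute notion. Among the semi-computable semi-measures there is a largest one, up to a constant factor. Its negative logarithm is the least upper semi-computable function obeying the Kraft inequality~\cite{Levin,Chaitin}.

G\'acs~\cite{Gacs} carried the first of these facts over to finite dimensional quantum systems. From a universal semi-density matrix $\mu$ he obtained two complexities,
$$
\oh(\rho)=-\Tr(\rho\log\mu)\ ,\qquad \lh(\rho)=-\log\Tr(\rho\,\mu)\ ,
$$
which, unlike those in~\cite{BDL,Vitanyi}, are defined without quantum Turing machines. He asked which of the two is the more appropriate and suggested that the construction should extend to infinite dimension.

Infinite dimensional notions of semi-computability were later studied by Tadaki~\cite{Tadaki}, for measurement operators, and by Takisaka~\cite{Takisaka}, who obtained a universal operator for his notion under an additional assumption. Benatti, Khabbazi Oskouei and Shafiei Deh Abad~\cite{FSA,BOA} used a notion suited to spin chains. Their approximating matrices live on growing regions and are only \emph{quasi-increasing}: each one, once compressed to the previous region, dominates its predecessor. This class contains all rank one semi-density matrices built from vectors with computable rational components. The quantum Brudno relation of~\cite{BOA} is formulated in terms of a universal element $\hat\mu$ of the class, whose existence is stated in~\cite[Theorem 4.4]{BOA} with reference to~\cite{FSA}.

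In this work we settle whether, and in which sense, G\'acs complexity is absolute in that setting. Let $\mu$ denote the matrix which is universal for the smaller class of increasing limits. Our results are the following.

\begin{enumerate}
\item
\emph{The matrix $\hat\mu$ does not exist.} Every semi-density matrix with lower semi-computable mean values fails to dominate some $\proj{\xi}$, where $\xi$ has computable rational components (Theorem~\ref{thm:none}).
\item
\emph{The complexity $\oh$ is absolute all the same.} For every semi-density matrix $T$ with lower semi-computable mean values and every $0<\alpha<1$, one has $T^\alpha\leq C\mu^\alpha$. Hence $\oh(\rho)\leq-\Tr(\rho\log T)+c$ for all states $\rho$, with $c$ depending only on $T$ (Theorem~\ref{thm:power}).
\item
\emph{The complexity $\lh$ is absolute only up to an unbounded overhead.} A computable non-decreasing overhead $g(n)$ is achievable exactly when $\sum_n n2^{-g(n)}$ converges (Theorem~\ref{thm:series}). Thus $2\log n+2\log\log n$ bits suffice and $2\log n+\log\log n$ bits do not.
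\end{enumerate}

The positive results rest on a quantum Kraft-Chaitin theorem (Theorem~\ref{thm:KC}): any effective list of requested complexities which is compatible with the entropies of the mixtures of the requested states is met by $\mu$, up to a constant. Classically, one simply adds up the requested weights. This fails for non-orthogonal states, since infinitely many of them may share a subspace of small dimension. Our theorem produces semi-density matrices, and we make no claim about machine-based complexities.

The second ingredient is a maximal inequality for fractional powers of the corners of a positive matrix, which we reduce to Junge's non-commutative Doob inequality~\cite{Junge,JX}. In the last section we return to spin chains. We show that $\oh$ is determined by local truncations up to a constant, and we check that a Brudno relation of the kind given in~\cite{BOA} holds with $\mu$ in place of $\hat\mu$.

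\section{Semi-computable Semi-density Matrices}

Let $\h$ be the Hilbert space spanned by the configurations of a spin $1/2$ chain with finitely many spins up. We number these orthonormal vectors effectively as $\ket1,\ket2,\ldots$, so that the local subspace $\h_{[-n,n]}$ is spanned by the first $d_n=2^{2n+1}$ of them. Only the numbering matters until Section~\ref{sec:chains}. We write $P_N$ for the projection onto the first $N$ vectors and set
$$
\gamma=\sum_{i\geq1}2^{-i}\proj{i}\ .
$$
Logarithms are in base $2$, $S$ is the von Neumann entropy and $\|\cdot\|_p$ is the Schatten norm.

A \emph{semi-density matrix} is a positive operator of trace at most $1$. A vector or matrix is \emph{local} if it has finitely many non-zero entries, and \emph{elementary} if, in addition, these have rational real and imaginary parts. A sequence of elementary matrices is computable if an algorithm lists them exactly. A sequence of local matrices is computable if an algorithm bounds their sizes and gives their entries to any precision.

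\begin{defn}
\label{def:classes}
A semi-density matrix $T$ on $\h$ is
\begin{enumerate}
\item
\emph{strongly semi-computable} if it is the trace-norm limit of a computable increasing sequence of elementary positive matrices;
\item
\emph{semi-computable}~\cite[Definition 4.5]{BOA} if it is the trace-norm limit of a computable sequence of elementary semi-density matrices $T_n$ on $\h_{[-n,n]}$ which is quasi-increasing, that is $T_n\leq P_{d_n}T_{n+1}P_{d_n}$;
\item
\emph{weakly semi-computable} if $\psi\mapsto\mean{\psi}{T}$ is a lower semi-computable function of the elementary vector $\psi$.
\end{enumerate}
\end{defn}

The first property implies the second: delay each approximant until it fits into $\h_{[-n,n]}$. The second implies the third, because $\mean{\psi}{T_n}$ is non-decreasing as soon as $\psi\in\h_{[-n,n]}$. If $\|\xi\|\leq1$ and the components of $\xi$ form a computable sequence of rationals, then $\proj\xi$ is semi-computable, with $T_n=P_{d_n}\proj{\xi}P_{d_n}$.

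For the first class, the construction in~\cite[Theorem 2]{Gacs} applies unchanged. Let $\mathbf m$ be a universal semi-measure on the set of elementary density matrices $X$ and put
\begin{equation}
\label{eq:mu}
\mu=\frac12\,\gamma+\frac12\sum_X\mathbf m(X)\,X\ .
\end{equation}
This matrix is strongly semi-computable, and we fix increasing elementary approximants $\mu_t$ of it. Any strongly semi-computable $T$ is the sum of its increments, so $T=\sum_X\nu(X)X$ with $\nu$ a semi-computable semi-measure. Therefore $T\leq C\mu$ for some $C$.

\begin{rem}
\label{rem:round}
Given a computable sequence of positive local matrices $X_m$, $m\geq1$, one can compute elementary $X'_m\geq X_m$ with $\Tr X'_m\leq\Tr X_m+2^{-m}$. It suffices to round the entries and add a small multiple of some $P_N$. In particular, $\sum_m\Tr X_m<\infty$ implies $\sum_mX_m\leq C\mu$.
\qed
\end{rem}

\begin{defn}
For a bounded operator $\sigma\geq0$, a density matrix $\rho$ and $0<\alpha\leq1$, set
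$$
\lh_\sigma(\rho)=-\log\Tr(\rho\sigma)\ ,\quad
\oh_\sigma(\rho)=H^{(0)}_\sigma(\rho)=-\Tr(\rho\log\sigma)\ ,\quad
H^{(\alpha)}_\sigma(\rho)=\frac1\alpha\log\Tr(\rho\,\sigma^{-\alpha})\ .
$$
These quantities are understood as the limits, possibly $+\infty$, of those for $\sigma+\delta\one$ as $\delta\downarrow0$. The subscript is omitted when $\sigma=\mu$.
\end{defn}

We shall use some standard facts~\cite{Bhatia}. The functions $\log x$ and $x^\alpha$, $0<\alpha\leq 1$, are operator monotone and operator concave. Consequently,
\begin{equation}
\label{eq:mono}
\sigma\leq C\tau\quad\Longrightarrow\quad H^{(\alpha)}_\tau\leq H^{(\alpha)}_\sigma+\log C\ ,\qquad 0\leq\alpha\leq1\ .
\end{equation}
For $B\geq0$, the inequality $\proj v\leq B$ is equivalent to $\mean{v}{B^{-1}}\leq1$. Finally, if $f$ is continuous and concave on $[0,\infty)$ with $f(0)=0$, then positive matrices satisfy Rotfel'd's inequality
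\begin{equation}
\label{eq:rot}
\Tr f(A+B)\leq\Tr f(A)+\Tr f(B)\ .
\end{equation}

The next lemma lets us treat the second and third classes together.

\begin{lem}
\label{lem:approx}
Let $T$ be a weakly semi-computable semi-density matrix and $\widetilde T=(T+\gamma)/2$. There is a computable sequence of elementary matrices $T_N$ with
$$
0\leq T_N\leq P_N\widetilde TP_N\ ,\qquad T_N\leq P_NT_{N+1}P_N\ ,\qquad\|T_N-\widetilde T\|_1\to0\ .
$$
\end{lem}

\begin{proof}
Let $\mathcal D_N$ be the set of elementary semi-density matrices $X$ on $P_N\h$ such that $P_N\widetilde TP_N-X$ is positive definite on $P_N\h$. The function $\psi\mapsto\mean{\psi}{\widetilde T-X}$ is $2$-Lipschitz on the unit sphere of $P_N\h$. Thus $X\in\mathcal D_N$ if and only if, for some rational $\delta>0$, this function exceeds $2\delta$ on an effectively chosen finite $\delta$-net of elementary unit vectors. Hence $\mathcal D_N$ is computably enumerable, uniformly in $N$.

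From the lower approximations of the diagonal of $\widetilde T$, compute rationals $\tau_N<\Tr(P_N\widetilde T)$ with $\tau_N\to\Tr\widetilde T$. Starting from $T_0=0$, search for $T_N\in\mathcal D_N$ such that $P_{N-1}T_NP_{N-1}\geq T_{N-1}$ and $\Tr T_N>\tau_N$. The search ends: $P_N\widetilde TP_N$ is positive definite, so it lies in the closure of $\mathcal D_N$, and it satisfies both conditions strictly. Finally,
$\|P_N\widetilde TP_N-T_N\|_1\leq\Tr\widetilde T-\tau_N\to0$.
\end{proof}

\section{G\'acs Complexity: a Quantum Kraft-Chaitin Theorem}

A \emph{request} is a pair $(\rho,\ell)$ made of an elementary density matrix and a rational number. It asks that the complexity of $\rho$ be at most $\ell$.

\begin{defn}
\label{def:adm}
A set of requests is \emph{$\alpha$-admissible} if, for any finitely many of them and any probabilities $p_i$, the mixture $\bar\rho=\sum_ip_i\rho_i$ satisfies
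\begin{align}
\label{eq:adm0}
\sum_ip_i\,\ell_i&\geq S(\bar\rho)&&\text{if }\alpha=0\ ,\\
\label{eq:adm}
\sum_ip_i\,2^{\alpha\ell_i}&\geq\Big(\Tr\bar\rho^{\,1/(1+\alpha)}\Big)^{1+\alpha}&&\text{if }0<\alpha\leq1\ .
\end{align}
\end{defn}

For orthogonal pure states, these are the coding bounds of Shannon and of Campbell~\cite{Campbell}, and each is equivalent to the Kraft inequality $\sum_i2^{-\ell_i}\leq1$.

\begin{rem}
\label{rem:feas}
Suppose that for any finitely many requests of a set there is a semi-density matrix $\sigma$, effective or not, with $H^{(\alpha)}_\sigma(\rho_i)\leq\ell_i$. Then the set is $\alpha$-admissible. For $\alpha=0$, this is the inequality $-\Tr(\bar\rho\log\sigma)\geq S(\bar\rho)$. For $\alpha>0$, it follows by squaring H\"older's inequality
$\|\bar\rho^{\,1/2}\|_{2/(1+\alpha)}\leq\|\sigma^{\alpha/2}\|_{2/\alpha}\,\|\sigma^{-\alpha/2}\bar\rho^{\,1/2}\|_2$.
\qed
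\end{rem}

So admissibility is necessary for the requests to be met. We now show that, up to a constant, it is also sufficient when they arrive one at a time and no weight may be withdrawn. For $\alpha=1$, the matrix constructed below is the square root of an accumulated sum, a device familiar from adaptive gradient methods~\cite{DHS}.

\begin{thm}
\label{thm:KC}
Let $\alpha\in[0,1]$ be rational and let $\mathcal R$ be a computably enumerable, $\alpha$-admissible set of requests. There is a strongly semi-computable semi-density matrix $E$, obtained effectively from $\alpha$ and from a program enumerating $\mathcal R$, such that
$$
H^{(\alpha)}_E(\rho)\leq\ell+4\qquad\forall\,(\rho,\ell)\in\mathcal R\ .
$$
In particular, there is a constant $c$ with $H^{(\alpha)}(\rho)\leq\ell+c$ for all $(\rho,\ell)\in\mathcal R$.
\end{thm}

\begin{proof}
Let $(\rho_i,\ell_i)$, $i\geq1$, be the requests in order of appearance and put $\theta=1/(1+\alpha)$. We shall choose rationals $y_i\geq0$ and set
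$$
Y_0=\gamma^2\ ,\qquad Y_i=Y_{i-1}+y_i\rho_i\ ,\qquad E_i=Y_i^\theta\ .
$$
Each $Y_i$ is the direct sum of a positive definite elementary block and a diagonal tail. Given $Y_{i-1}$, consider
$$
h_i(y)=H^{(\alpha)}_{(Y_{i-1}+y\rho_i)^\theta}(\rho_i)\ ,\qquad y\geq0\ .
$$
This function is computable and continuous. By operator monotonicity, it is non-increasing and at most $H^{(\alpha)}_{\rho_i^\theta}(\rho_i)-\theta\log y$, so it tends to $-\infty$. Hence either $h_i(0)<\ell_i+1$, or some rational $y>0$ satisfies $\ell_i<h_i(y)<\ell_i+1$. We search for a confirmation of either statement and accordingly take $y_i=0$ or $y_i=y$. In both cases,
\begin{equation}
\label{eq:step}
H^{(\alpha)}_{E_i}(\rho_i)<\ell_i+1\ ,\qquad h_i(y)>\ell_i\quad\text{for }0\leq y<y_i\ .
\end{equation}

We next bound the trace of $E_m$. Fix $m$, work in a block $P_N\h$ that supports $\rho_1,\ldots,\rho_m$, and let $R=\sum_{i\leq m}y_i\rho_i$ and $r=\Tr R^\theta$. Put
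$$
f(x)=x\log({\rm e}/x),\quad\varphi(\ell)=\ell\quad(\alpha=0)\ ;\qquad
f(x)=(1+\alpha)x^\theta,\quad\varphi(\ell)=2^{\alpha\ell}\quad(\alpha>0)\ .
$$
In both cases,
$$
\frac{d}{dy}\Tr f(Y_{i-1}+y\rho_i)=\Tr\big(\rho_i\,f'(Y_{i-1}+y\rho_i)\big)=\varphi(h_i(y))\ .
$$
Integrating, summing over $i$, and using~\eqref{eq:step} and~\eqref{eq:rot}, we get
\begin{equation}
\label{eq:pot}
\sum_{i\leq m}y_i\,\varphi(\ell_i)\leq\Tr f(Y_m)-\Tr f(Y_0)\leq\Tr f(R)\ .
\end{equation}
If $R\neq0$, apply admissibility with $p_i$ proportional to $y_i$. For $\alpha=0$, one has $R=r\bar\rho$, and~\eqref{eq:pot} gives
$$
rS(\bar\rho)\leq rS(\bar\rho)+r\log({\rm e}/r)\ .
$$
For $\alpha>0$, it gives $r^{1+\alpha}\leq(1+\alpha)r$, that is $r\leq(1+\alpha)^{1/\alpha}$. Thus $r\leq{\rm e}$ in all cases, and~\eqref{eq:rot} yields
$$
\Tr(E_m-E_0)\leq r\leq{\rm e}\ .
$$

Since $x^\theta$ is operator monotone, the increments $E_i-E_{i-1}$ are positive. They are also local and computable. Round them up to elementary matrices $X_i'$ as in Remark~\ref{rem:round}, and set
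$$
E=\frac18\Big(\gamma+\sum_iX_i'\Big)\ .
$$
Then $\Tr E\leq(2+{\rm e})/8<1$ and $E$ is strongly semi-computable. As $E_0=\gamma^{2\theta}\leq\gamma$, we have $E_i\leq8E$ for all $i$. The claims follow from~\eqref{eq:step}, \eqref{eq:mono} and $E\leq C\mu$.
\end{proof}

The case $\alpha=0$ characterizes G\'acs complexity by means of the entropy alone.

\begin{cor}
\label{cor:least}
On elementary density matrices, $\oh$ is affine, upper semi-computable and not smaller than $S$. Moreover:
\begin{enumerate}
\item
if $F\geq S$ is a convex, upper semi-computable function on elementary density matrices, then $\oh\leq F+c$ on them;
\item
if $L$ is self-adjoint, $\Tr2^{-L}\leq1$ and $\rho\mapsto\Tr(\rho L)$ is upper semi-computable on elementary density matrices, then $\oh(\rho)\leq\Tr(\rho L)+c$ on them.
\end{enumerate}
\end{cor}

\begin{proof}
Of the first three properties, only semi-computability needs an argument. Let $\nu_t$ be given by~\eqref{eq:mu} with $\mathbf m$ replaced by its finitely supported approximations from below. For elementary $\rho$, the numbers
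$$
\oh_{\nu_t}(\rho)=\frac1{\ln2}\int_0^\infty\Big(\Tr\big(\rho\,(\nu_t+s)^{-1}\big)-\frac1{1+s}\Big)\,ds
$$
are finite and computable. They decrease to $\oh(\rho)$ by dominated convergence.

The requests $(\rho,\ell)$ with $\ell>F(\rho)$ are computably enumerable. They satisfy~\eqref{eq:adm0} for rational $p_i$ by convexity, and then for all $p_i$ by continuity. Theorem~\ref{thm:KC} gives item 1. Item 2 is the special case $F=\oh_{2^{-L}}$.
\end{proof}

The condition $\Tr2^{-L}\leq1$ is the quantum Kraft inequality of~\cite{SW}, so item 2 is the analogue of Levin's characterization of prefix complexity. It is not an immediate consequence of the universality of $\mu$, because the exponential is not operator monotone, as G\'acs points out in~\cite{Gacs}.

For $\alpha>0$, we shall need the theorem in the form of an operator inequality.

\begin{cor}
\label{cor:dom}
Let $\alpha\in(0,1]$ be rational and let $A_i$ be a computable sequence of positive local matrices. Suppose that for every $m$ there is a semi-density matrix $\sigma$ with $A_i\leq\sigma^\alpha$ for all $i\leq m$. Then one effectively obtains a strongly semi-computable semi-density matrix $E$ with $A_i\leq32\,E^\alpha$ for all $i$.
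\end{cor}

\begin{proof}
Let $A_i$ be supported by $P_{N_i}\h$. Call an elementary vector $v\neq0$ \emph{listed} if, for some $i$, it lies in $P_{N_i}\h$ and $A_i+\gamma-\proj v$ is positive definite on that subspace. The requests
$$
\big(\proj v/\|v\|^2,\ \ell\big)\ ,\qquad v\text{ listed},\quad 2^{\alpha\ell}\|v\|^2>2\ ,
$$
are computably enumerable. For any finitely many listed vectors there is a common $\sigma$ with
$$
\proj v\leq\sigma^\alpha+\gamma^\alpha\leq2\tau^\alpha\ ,\qquad\tau=(\sigma+\gamma)/2\ .
$$
Thus $\mean{v}{\tau^{-\alpha}}\leq2$, and the requests are $\alpha$-admissible by Remark~\ref{rem:feas}. Theorem~\ref{thm:KC} gives $E$ with $\mean{v}{E^{-\alpha}}\leq2\cdot16^\alpha$, whence $\proj v\leq32E^\alpha$, for all listed $v$.

Now let $\mean{\psi}{A_i}>0$ and $v=A_i\psi/\mean{\psi}{A_i}^{1/2}$. Then $\proj v\leq A_i$, so $v$ is a limit of listed vectors. Therefore $\mean{\psi}{A_i}=|\langle\psi\vert v\rangle|^2\leq32\mean{\psi}{E^\alpha}$.
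\end{proof}

\section{G\'acs Complexity: Universality of Fractional Powers}

To apply Corollary~\ref{cor:dom} to the approximants of Lemma~\ref{lem:approx}, we need one matrix lying above all the $(P_kTP_k)^\alpha$. We use the following result of Junge~\cite{Junge}, with the order of the constant as given in~\cite{JX}.

\begin{thm}[Non-commutative Doob inequality]
There is an absolute constant $C_0$ with the following property. Let $1<p\leq2$ and let $\mathcal E_k$ be the trace-preserving conditional expectations onto an increasing sequence of unital $*$-subalgebras of $M_N(\mathbb C)$. For every $G\geq0$ there is $B\geq0$ such that $\mathcal E_k(G)\leq B$ for all $k$ and $\|B\|_p\leq C_0(p-1)^{-2}\|G\|_p$.
\end{thm}

We take $C_0$ to be an integer. The choice $\mathcal E_k(G)=P_kGP_k+\sum_{j>k}G_{jj}\proj j$ gives
\begin{equation}
\label{eq:doob}
P_kGP_k\leq B\quad\forall\,k\leq N\ ,\qquad\|B\|_p\leq\frac{C_0}{(p-1)^2}\,\|G\|_p\ .
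\end{equation}
By a change of basis, the same holds for any increasing chain of projections.

With $G=T^\alpha$, this controls $P_kT^\alpha P_k$. However, operator concavity gives $P_kT^\alpha P_k\leq(P_kTP_k)^\alpha$, and it is the larger matrix that we can approximate effectively. The next lemma closes this gap. Triangular factorization plays in it the role of outer functions in Hardy space theory, an analogy developed in~\cite{Pisier}.

\begin{lem}
\label{lem:corner}
Let $T$ be an $N\times N$ semi-density matrix and $0<\alpha<1$. There is $G\geq0$ with $\|G\|_{1/\alpha}\leq1$ and
$$
(P_kTP_k)^\alpha\leq64\,P_kGP_k\qquad\forall\,k\leq N\ .
$$
\end{lem}

\begin{proof}
For $s>0$, write the Cholesky factorization $\one+T/s=u^\dag u$, with $u$ upper triangular with positive diagonal. It depends continuously on $s$. Let $v=u^{-1}$ and $w=\one-v$. Then $v$ is upper triangular and $vv^\dag=(\one+T/s)^{-1}$, so $\|v\|\leq1$. Hence
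$$
G_s=\frac18\big(w^\dag w+ww^\dag\big)\qquad\text{satisfies}\qquad0\leq G_s\leq\one\ .
$$

Fix $k$ and put $X=P_kTP_k$. The upper left $k\times k$ block of $u$ is the Cholesky factor of the corresponding block of $\one+T/s$. The inverse of the latter block is thus $vP_kv^\dag$, and
$$
X(X+s)^{-1}=P_k-vP_kv^\dag=wP_k+vP_kw^\dag\ .
$$
The left hand side is unchanged by right multiplication with $P_k$. Therefore
$\|X(X+s)^{-1}\psi\|\leq\|wP_k\psi\|+\|w^\dag P_k\psi\|$ for all $\psi$, which gives
\begin{equation}
\label{eq:square}
X^2(X+s)^{-2}\leq16\,P_kG_sP_k\ .
\end{equation}

Next, $v_{jj}\geq1+\ln v_{jj}$ and $-2\sum_j\ln v_{jj}=\ln\det(\one+T/s)$. It follows that
\begin{align*}
4\Tr G_s=\|w\|_2^2&=N-2\sum_jv_{jj}+\Tr(\one+T/s)^{-1}\\
&\leq\Tr\Big(\ln(\one+T/s)-T(T+s)^{-1}\Big)=\frac{d}{ds}\Big(s\Tr\ln(\one+T/s)\Big)\ .
\end{align*}
The function under the derivative tends to $0$ as $s\to0$ and to $\Tr T$ as $s\to\infty$. Thus
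\begin{equation}
\label{eq:int}
\int_0^\infty\Tr G_s\,ds\leq1\ .
\end{equation}

Define $G=\int_0^\infty\alpha s^{\alpha-1}G_s\,ds$. Since $s^{\alpha-1}$ is decreasing, any function $0\leq a(s)\leq1$ with integral $m$ obeys
$$
\int_0^\infty\alpha s^{\alpha-1}a(s)\,ds\leq\int_0^m\alpha s^{\alpha-1}ds=m^\alpha\ .
$$
Applied to $a(s)=\mean{\phi}{G_s}$, with $\phi$ a unit vector, this shows that $G$ is well defined and that $\mean{\phi}{G}^{1/\alpha}\leq\int_0^\infty\mean{\phi}{G_s}\,ds$. Summing over an eigenbasis of $G$ and using~\eqref{eq:int}, we find $\Tr G^{1/\alpha}\leq1$.

Finally, by scaling, $\int_0^\infty\alpha s^{\alpha-1}x^2(x+s)^{-2}ds=b_\alpha x^\alpha$ for $x\geq0$. The range $s\leq x$ alone shows that $b_\alpha\geq1/4$. Integrating~\eqref{eq:square} against $\alpha s^{\alpha-1}$ gives $X^\alpha\leq64P_kGP_k$.
\end{proof}

We can now prove that $\mu$ is universal for all three classes of Definition~\ref{def:classes} in every power below $1$.

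\begin{thm}
\label{thm:power}
Let $T$ be a weakly semi-computable semi-density matrix on $\h$.
\begin{enumerate}
\item
From a rational $\alpha\in[1/2,1)$ one effectively obtains a strongly semi-computable semi-density matrix $E$ such that, with an absolute constant $C_1$,
$$
T^\alpha\leq\frac{C_1}{(1-\alpha)^2}\,E^\alpha\ .
$$
\item
For every $0<\alpha<1$ there is $C$ such that $T^\alpha\leq C\mu^\alpha$.
\item
There is $c$ such that $\oh(\rho)\leq-\Tr(\rho\log T)+c$ for all density matrices $\rho$ on $\h$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Proof of 1.} Let $\widetilde T$ and $T_N$ be as in Lemma~\ref{lem:approx} and fix $m$. Apply Lemma~\ref{lem:corner} to $P_m\widetilde TP_m$, and then~\eqref{eq:doob} with $p=1/\alpha$, noting that $p-1\geq1-\alpha$. This gives $B\geq0$ with $\|B\|_{1/\alpha}\leq C_0(1-\alpha)^{-2}$ and
$$
T_N^\alpha\leq(P_N\widetilde TP_N)^\alpha\leq64\,B\qquad\forall\,N\leq m\ .
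$$
So the computable sequence $A_N=(1-\alpha)^2T_N^\alpha/(64C_0)$ satisfies the hypothesis of Corollary~\ref{cor:dom}, with $\sigma^\alpha=(1-\alpha)^2B/C_0$. We obtain $E$ with $A_N\leq32E^\alpha$ for all $N$. Since $T_N^\alpha\to\widetilde T^\alpha$ in norm and $T^\alpha\leq2\widetilde T^\alpha$, the claim holds with $C_1=2^{12}C_0$.
\medskip

\noindent
\textbf{Proof of 2.} For rational $\alpha\geq1/2$, combine item 1 with $E\leq C\mu$. By operator monotonicity, the inequality passes from any exponent to all smaller ones.
\medskip

\noindent
\textbf{Proof of 3.} Apply~\eqref{eq:mono} to $T^{1/2}\leq C\mu^{1/2}$ and use $\oh_{\sigma^{1/2}}=\oh_\sigma/2$.
\end{proof}

Since $\mu$ belongs to all three classes, $\oh$ is the least of the functions $\oh_T$ in each of them, up to additive constants. The same is true of any intermediate class.

\section{Non-existence of a Universal Semi-density Matrix}

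We now show that the exponent $1$ cannot be reached, by $\mu$ or by any other weakly semi-computable matrix. The usual construction of a universal element enumerates all programs and repeats the last output of each while waiting for the next one. This does not work for quasi-increasing sequences: once $T_n$ has been repeated on a larger region, $T_{n+1}$ would have to dominate it there too.

The first lemma reduces the problem to $\mu$.

\begin{lem}
\label{lem:sparse}
Let $U$ be a weakly semi-computable semi-density matrix. There is a computable sequence $x_1<x_2<\cdots$ such that the isometry $V\ket k=\ket{x_k}$ satisfies $V^\dag UV\leq C\mu$ for some $C$.
\end{lem}

\begin{proof}
Let $U_N\to\widetilde U=(U+\gamma)/2$ be given by Lemma~\ref{lem:approx}. Put $n_0=0$ and $n_k=n_{k-1}+4^k$. Since $\Tr U_{n_k}\leq1$, we can compute $x_k$ with $n_{k-1}<x_k\leq n_k$ and $\mean{x_k}{U_{n_k}}\leq4^{-k}$.

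The elementary matrices $W_k=V^\dag U_{n_k}V$, with $W_0=0$, are supported by $P_k\h$ and converge to $V^\dag\widetilde UV$. As $VP_{k-1}=P_{n_{k-1}}V$, they satisfy $W_{k-1}\leq P_{k-1}W_kP_{k-1}$. Moreover,
$$
\|W_k^{1/2}P_{k-1}\psi\|\leq\|W_k^{1/2}\psi\|+2^{-k}|\langle k\vert\psi\rangle|\qquad\forall\,\psi\in\h\ .
$$
Using $(a+b)^2\leq(1+2^{-k})a^2+(1+2^k)b^2$, we get
$$
W_{k-1}\leq W_k+D_k\ ,\qquad D_k=2^{-k}W_k+2^{1-k}\proj k\ .
$$
Hence $W_k+\sum_{l\leq k}D_l$ is a computable increasing sequence of elementary positive matrices, with traces at most $4$. Its limit lies above $V^\dag UV/2$ and below a multiple of $\mu$.
\end{proof}

The second lemma builds a vector that moves in a new direction whenever $\mu$ catches up with it. Following all these moves is expensive because of the logarithmic growth of the triangular projection~\cite{KP}, which also underlies the sharpness of Doob's inequality in~\cite{JX}. Note that, for a non-decreasing $g:\n\to\n$, grouping terms into dyadic blocks gives
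\begin{equation}
\label{eq:cond}
\sum_nn\,2^{-g(n)}<\infty\quad\Longleftrightarrow\quad\sum_j4^j\,2^{-g(2^j)}<\infty\ .
\end{equation}

\begin{lem}
\label{lem:escape}
Let $g:\n\to\n$ be computable and non-decreasing, with $\sum_nn2^{-g(n)}=\infty$. There is a vector $\xi$ with computable rational components and $\|\xi\|\leq1$ such that no integer $c\geq1$ satisfies
\begin{equation}
\label{eq:star}
\proj\xi\leq2^{c+g(m)}\mu+2^{-m}\one\qquad\forall\,m\in\n\ .
\end{equation}
\end{lem}

\begin{proof}
Split the positive integers into the sets $X_c=\{2^{c-1}(2l+1):l\geq0\}$, $c\geq1$, and let $\Pi_c$ be the corresponding coordinate projections. For each $c$, use~\eqref{eq:cond} to compute $J$ with
\begin{equation}
\label{eq:J}
\sum_{j=2}^J4^j\,2^{-g(2^j)}>800\cdot8^c\ ,
\end{equation}
and put $M=2^J$, $N=4^M$ and $\epsilon=2^{-c}/\sqrt N$.

We define the components $\xi_t$, $t\in X_c$, in increasing order of $t$, starting from $r=0$ and $\eta_0=0$. At stage $t$, we test whether $r<N$ and
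$$
\proj{\eta_r}\leq2^{c+g(m)}\,\Pi_c\,\mu_t\,\Pi_c+2^{1-m}\one\qquad\forall\,m\leq M\ .
$$
This is decidable. If the test succeeds, we set $\xi_t=\epsilon$ and $\eta_{r+1}=\eta_r+\epsilon\ket t$, and increase $r$ by one. Otherwise we set $\xi_t=0$. The components of $\xi$ are thus computable rationals, and $\|\xi\|^2\leq\sum_c4^{-c}<1$.

Suppose that~\eqref{eq:star} holds for some $c$, and consider the construction on $X_c$. If the counter stayed forever at some $r<N$, then $\eta_r=\Pi_c\xi$. Compressing~\eqref{eq:star} by $\Pi_c$ and using $\|\mu_t-\mu\|\to0$, we see that the test would succeed for large $t$. So the counter reaches $N$.

Let $\nu$ be the compression of $\mu$ to the $N$ coordinates that were used, with eigenvalues $\lambda_1\geq\cdots\geq\lambda_N$. On this subspace,
$$
\proj{\eta_r}\leq A_m:=2^{c+g(m)}\nu+2^{1-m}\one\qquad\forall\,r\leq N,\ m\leq M\ .
$$
For $r<N$ this follows from the test, and for $r=N$ from~\eqref{eq:star}. Hence $\Tr(\Sigma A_m^{-1})\leq1$, where
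$$
\Sigma=\frac1N\sum_{r=1}^N\proj{\eta_r}=\frac{4^{-c}}{N^2}\,LL^\dag
$$
and $L$ is the $N\times N$ matrix with ones on and above the diagonal and zeros below it. The singular values of $L$ are well known to be
$$
\Big(2\sin\frac{(2k-1)\pi}{4N+2}\Big)^{-1}\geq\frac N{\pi k}\ ,\qquad k=1,\ldots,N\ .
$$
The trace of a product of two positive matrices is at least the sum of the products of their oppositely ordered eigenvalues~\cite{Bhatia}. With $a_k=2^{c+g(m)}\lambda_k+2^{1-m}$, we therefore have
$$
\sum_{k=1}^N\frac1{k^2a_k}\leq\pi^24^c\ .
$$

Take $m=2^j$ with $2\leq j\leq J$, and let $I_j=\{k:2^{m/4}\leq k<2^{m/2}\}$. These sets are disjoint subsets of $\{1,\ldots,N\}$, and $\sum_{k\in I_j}1/k\geq(m\ln2)/4\geq m/6$. By the Cauchy-Schwarz inequality,
$$
\frac{m^2}{36}\leq\pi^24^c\sum_{k\in I_j}a_k\leq\pi^28^c\,2^{g(m)}\Big(\sum_{k\in I_j}\lambda_k+2^{1-m/2}\Big)\ .
$$
Divide by $2^{g(m)}$ and sum over $j$. Since $\sum_k\lambda_k\leq1$ and $\sum_{j\geq2}2^{1-2^{j-1}}\leq1$, the sum in~\eqref{eq:J} is at most $72\pi^28^c<800\cdot8^c$. This is a contradiction.
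\end{proof}

\begin{thm}
\label{thm:none}
For every weakly semi-computable semi-density matrix $U$ on $\h$ there is a vector $\zeta$, with computable rational components and $\|\zeta\|\leq1$, such that $\proj\zeta\leq CU$ fails for every $C$. In particular, neither the semi-computable nor the weakly semi-computable semi-density matrices have a universal element.
\end{thm}

\begin{proof}
Take $V$ from Lemma~\ref{lem:sparse} and $\xi$ from Lemma~\ref{lem:escape} with $g=0$. The components of $\zeta=V\xi$ are computable rationals, because the sequence $x_k$ is computable and increasing. If $\proj\zeta\leq CU$, then $\proj\xi\leq CV^\dag UV\leq C'\mu$, which contradicts Lemma~\ref{lem:escape}.
\end{proof}

The same lemmas, together with the constant in Theorem~\ref{thm:power}, measure the failure exactly.

\begin{defn}
Let $g:\n\to\n$. We say that $U$ \emph{dominates $T$ with overhead $g$} if there is $c$ such that, for all density matrices $\rho$ and all $n\in\n$,
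$$
\lh_T(\rho)\leq n\quad\Longrightarrow\quad\lh_U(\rho)\leq n+g(n)+c\ .
$$
\end{defn}

\begin{thm}
\label{thm:series}
Let $g:\n\to\n$ be computable and non-decreasing. The following are equivalent:
\begin{enumerate}
\item
$\sum_nn\,2^{-g(n)}<\infty$;
\item
$\mu$ dominates every weakly semi-computable semi-density matrix with overhead $g$;
\item
some weakly semi-computable semi-density matrix dominates every semi-computable one with overhead $g$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{1 implies 2.} Replacing $g(n)$ by $\min\{g(n),n\}$ preserves convergence, so we may assume $g(n)\leq n$. Let $T$ be weakly semi-computable. For $j\geq1$, let $\alpha_j=1-2^{-j}$ and let $E_j$ be the matrix given by item 1 of Theorem~\ref{thm:power}.

By~\eqref{eq:cond}, the rationals $w_j=4^j2^{-g(2^j)}$ are summable. Thus $\sum_jw_jE_j$ is a multiple of a strongly semi-computable matrix, and $E_j\leq(C/w_j)\mu$ for a constant $C\geq\sup_jw_j$. Consequently, with $C'\geq1$ independent of $j$,
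$$
T^{\alpha_j}\leq C_14^j\,\frac{C}{w_j}\,\mu^{\alpha_j}\leq C'\,2^{g(2^j)}\mu^{\alpha_j}\ .
$$
Let $\lh_T(\rho)\leq n$, where we may assume $n\geq2$, and choose $j$ with $2^j\leq n<2^{j+1}$. By $T\leq T^{\alpha_j}$ and Jensen's inequality,
$$
2^{-n}\leq\Tr(\rho\,T^{\alpha_j})\leq C'\,2^{g(n)}\big(\Tr(\rho\mu)\big)^{\alpha_j}\ .
$$
Since $1/\alpha_j\leq1+2^{1-j}$ and $n+g(n)<2^{j+2}$, we conclude that $\lh(\rho)\leq n+g(n)+8+2\log C'$.
\medskip

\noindent
\textbf{2 implies 3.} Take $\mu$ itself.
\medskip

\noindent
\textbf{3 implies 1.} Let $U$ be the matrix in item 3 and suppose that the series diverges. Take $V$ and $\xi$ from Lemmas~\ref{lem:sparse} and~\ref{lem:escape}, and put $\zeta=V\xi$. Then $U$ dominates $\proj\zeta$ with overhead $g$ and some constant $c$.

Let $\psi$ be a unit vector with $x=|\langle\psi\vert\zeta\rangle|^2>2^{-m}$. Then $n=\lceil-\log x\rceil\leq m$, and
$$
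\mean{\psi}{U}\geq2^{-n-g(n)-c}\geq2^{-1-g(m)-c}\,x\ .
$$
Therefore $\proj\zeta\leq2^{c+1+g(m)}U+2^{-m}\one$ for all $m$. Compressing by $V$ and using $V^\dag UV\leq C\mu$ gives~\eqref{eq:star} with a larger constant, a contradiction.
\end{proof}

\section{Local Approximation and Brudno's Relation: Quantum Spin Chains}
\label{sec:chains}

A complexity on the infinite chain should be recoverable from finite regions. One would expect the truncation to $P_N\h$ to cost the complexity of the integer $N$, which is unbounded. For $\oh$ it costs only a constant, as the next theorem shows in greater generality.

\begin{thm}
\label{thm:cut}
Let $Q_1\leq Q_2\leq\cdots$ be a computable sequence of elementary projections with strong limit $Q_\infty$, and let $Z_t=\one-2Q_t$. There is $c$ such that
$$
\oh(Z_t\,\rho\,Z_t)\leq\oh(\rho)+c
$$
for all $1\leq t\leq\infty$ and all density matrices $\rho$ on $\h$.
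\end{thm}

\begin{proof}
Consider the computable family of local matrices $Q_t\,\mu_s^{1/2}Q_t/C_0$ with $s,t<\infty$. Those with $s,t\leq m$ live in one finite block and lie below $Q_t\,\mu_m^{1/2}Q_t/C_0$. By~\eqref{eq:doob} with $p=2$, they all lie below $\sigma^{1/2}$ for one semi-density matrix $\sigma$. Corollary~\ref{cor:dom} then gives $Q_t\,\mu_s^{1/2}Q_t\leq C\mu^{1/2}$ for all $s$ and $t$.

Taking limits, $Q_t\,\mu^{1/2}Q_t\leq C\mu^{1/2}$ for all $t\leq\infty$. Hence
$$
Z_t\,\mu^{1/2}Z_t\leq2\mu^{1/2}+8\,Q_t\,\mu^{1/2}Q_t\leq(2+8C)\,\mu^{1/2}\ .
$$
Conjugate by $Z_t$ and apply~\eqref{eq:mono}.
\end{proof}

Extend $\oh$ linearly to semi-density matrices. It is lower semi-continuous in trace norm, being the supremum over $\delta>0$ of $\oh_{\mu+\delta\one}$. With $Q_N=P_N$, we have $P_N\rho P_N\leq(\rho+Z_N\rho Z_N)/2$. Since $-\log\mu\geq0$, every density matrix $\rho$ satisfies
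$$
\oh(\rho)\leq\liminf_{N\to\infty}\oh(P_N\rho P_N)\leq\sup_N\,\oh(P_N\rho P_N)\leq\oh(\rho)+c\ .
$$

\begin{rem}
The projection $Q_\infty$ need not be computable. It may project onto the basis vectors labelled by halting programs. Thus one coherent phase query to the halting problem changes $\oh$ by at most a constant, whatever the state.
\qed
\end{rem}

Finally, we check that the loss of $\hat\mu$ does not harm the quantum Brudno relation. The following is essentially the statement of~\cite[Theorem 6.3]{BOA} for $\mu$, without faithfulness and for both complexities. See~\cite{BKMSS} for the machine-based counterpart.

\begin{prop}
Let $\omega$ be an ergodic state of the spin chain with entropy rate $s$. Assume that its local density matrices $\rho^{(n)}$ on $\h_{[0,n-1]}$ form a computable sequence. For every $\epsilon>0$ there are projections $q_n$ on $\h_{[0,n-1]}$ with $\Tr(\rho^{(n)}q_n)\to1$ such that, for large $n$, every density matrix $\rho$ supported by $q_n$ satisfies
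$$
n(s-\epsilon)\leq\lh(\rho)\leq\oh(\rho)\leq n(s+\epsilon)\ .
$$
\end{prop}

\begin{proof}
Let $p_n$ be the spectral projection of $\rho^{(n)}$ for the eigenvalues between $2^{-n(s+\epsilon/2)}$ and $2^{-n(s-\epsilon/2)}$. The quantum Shannon-McMillan theorem~\cite{BKSS}, in its spectral form, states that $\Tr(\rho^{(n)}p_n)\to1$.

Within the range of $p_n$, let $q_n$ be the spectral projection of $p_n\mu p_n$ for the eigenvalues not exceeding $2^{-n(s-\epsilon)}$. This gives the first inequality. The rank of $p_n-q_n$ is at most $2^{n(s-\epsilon)}$, so $\Tr(\rho^{(n)}(p_n-q_n))\leq2^{-n\epsilon/2}$.

The second inequality is Jensen's. By Remark~\ref{rem:round}, $\rho^{(n)}\leq Cn^2\mu$. Thus~\eqref{eq:mono} gives $\oh(\rho)\leq n(s+\epsilon/2)+\log(Cn^2)$, which implies the third.
\end{proof}

\section{Conclusions}

In infinite dimension, the universal semi-density matrix and the complexity derived from it behave differently. Once quasi-increasing approximations are allowed, no universal matrix exists. Yet the single matrix $\mu$ is universal in every power below $1$, and therefore on the logarithmic scale.

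This gives one answer to G\'acs's question about his two complexities. The function $\oh$ is optimal up to a constant for all three notions of semi-computability considered here, and on elementary states it is the least upper semi-computable convex bound on the von Neumann entropy. In the two larger classes, $\lh$ has no optimal version, and Theorem~\ref{thm:series} tells exactly which computable non-decreasing overheads restore its universality.

\end{document}
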